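\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tT}{\mathrm T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Iso}{\mathrm{Iso}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\U}{\mathcal U}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Random Schur Bases for the Stochastic Inverse Eigenvalue Problem: A Sharp Threshold for Spectra without Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The isospectral model of Zhao, Jin and Bai seeks a stochastic matrix with spectrum $1,\lambda_2,\dots,\lambda_n$ in the form $Q(D+V)Q^\tT$, where $D$ is a fixed normal block diagonal matrix, $V$ is strictly upper triangular and $Q$ is orthogonal. Steidl and Winkler asked whether every stochastic spectrum has such a realization. We show that the answer is negative for each $n\ge4$.
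Our main result is that, nevertheless, for typical large spectra $Q$ need not be optimized at all. If $Q$ is drawn at random with constant first column, a linear program for $V$ remains. Consider spectra with nonnegative trace and without outliers, listed in a balanced order. Let $\mu<1$ be the mean of $\lambda_2,\dots,\lambda_n$ and $\rho^2=\sum_{k\ge2}|\lambda_k-\mu|^2/(1-\mu)^2$. As $n\to\infty$, the probability that the program is feasible tends to one if $\limsup\rho<1$ and to zero if $\liminf\rho>1$. In particular, for all stochastic matrices except a vanishing fraction by volume, one linear program solves the inverse problem for their spectrum with high probability.
\end{abstract}

\section{Introduction}

The stochastic inverse eigenvalue problem (StIEP) asks for a row stochastic $n\times n$ matrix with given eigenvalues $1,\lambda_2,\dots,\lambda_n$. Explicit solvability criteria are available only in small orders, see \cite{LL,VG2} and the survey \cite{JMPP}. For general $n$ there are results for special spectra, for instance when $\lambda_2,\dots,\lambda_n$ lie in the left half-plane \cite{LS} or in the disc of radius $1/(2n)$ \cite{Guo}. The theorem of Boyle and Handelman \cite{BH} and its constructive version by Laffey \cite{La} apply when zeros may be appended to the spectrum. Johnson and Paparella \cite{JP} study the polyhedral cones of spectra that belong to a fixed basis of eigenvectors.

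General numerical methods treat StIEP as a nonconvex problem, using gradient flows \cite{CG} or alternating projections \cite{Or}. For symmetric affine inverse eigenvalue problems there are also convex relaxations \cite{CSC}. Zhao, Jin and Bai \cite{ZJB} minimize the distance between the stochastic matrices and the matrices $Q(D+V)Q^\tT$, where the normal block diagonal matrix $D$ carries the eigenvalues, $V$ is strictly upper triangular and $Q$ is orthogonal. Steidl and Winkler \cite{SW} noticed that this rests on an unproved assumption, because the $2\times2$ blocks of a real Schur form are usually not normal. They verified the assumption for $n=3$, left it open for $n\ge4$, and avoided it by adding a factor from $\mathrm{SL}(2)$ for each block. In their experiments both models were equally successful. This raises two questions. Is the assumption true? And why does the smaller model work so well?

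We answer the first question in the negative. For every $n\ge4$ there is an open set of spectra of positive stochastic matrices for which every $\mathrm{SL}(2)$ factor is needed, whatever the order of the eigenvalues. The factors cannot be confined to a compact set either.

Our main theorem concerns the second question. We draw $Q$ at random, with constant first column, and keep it fixed. Then StIEP becomes a linear program in $V$. For spectra with nonnegative trace and without outliers, in a balanced order that can always be arranged, we determine the asymptotic feasibility threshold of this program exactly. When the mean of $\lambda_2,\dots,\lambda_n$ tends to zero, the threshold is
\[
|\lambda_2|^2+\dots+|\lambda_n|^2=1 .
\]
For the random test matrices of \cite{SW} this sum tends to $1/6$, and for a uniformly distributed stochastic matrix it tends to $1/2$. In these cases the assumption of \cite{ZJB} therefore holds with high probability, and the optimization over $Q$ can be dropped. The constant $1$ cannot be increased by any method, since purely imaginary $\lambda_k$ beyond it force $\tr A^2<0$. Below a smaller absolute constant we can allow outliers and every $n$, and a single $Q$ serves all spectra with nonnegative trace, suitably ordered.

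The proof has two halves. An approximate solution comes from Lindeberg's replacement method and a symmetry argument for nonnegative matrices of bounded rank. It is made exact by a dimension-free bound on the Markov generators that preserve a random flag. This bound is in the spirit of Kashin's theorem \cite{Ka} and uses Talagrand's transportation inequality \cite{Ta}.

Section~\ref{sec:prelim} fixes notation and tools, and Section~\ref{sec:counter} contains the counterexamples. The linear model and the main theorems are stated in Section~\ref{sec:model}. The two halves of the proof occupy Sections~\ref{sec:approx} and~\ref{sec:exact}, with two lemmas deferred to the appendix. Section~\ref{sec:tests} applies the results to the two kinds of test problems in \cite{SW}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for their inner products, and $\|\cdot\|_\op$ for the spectral norm. The rows and columns of $A$ are $A_{i\bullet}$ and $A_{\bullet j}$. Inequalities, maxima and the negative part $A_-=\max\{-A,0\}$ are entrywise. Let $\mathcal S(n)$ be the set of stochastic $n\times n$ matrices, $e=n^{-1/2}(1,\dots,1)^\tT$ and $J=ee^\tT$. Positive constants $c,C$ never depend on $n$. \emph{With high probability} (w.h.p.) means with probability tending to one as $n\to\infty$.

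A \emph{list} is a vector $\Lambda=(1,\lambda_2,\dots,\lambda_n)$ whose nonreal entries form adjacent conjugate pairs. The block diagonal matrix $D(\Lambda)$ has, in the order of the list, a $1\times1$ block for each real entry and a block
\begin{equation}\label{normal}
\begin{pmatrix}\alpha&\beta\\-\beta&\alpha\end{pmatrix}
\end{equation}
for each pair $\alpha\pm i\beta$. Let $\mathcal V$ be the space of matrices that vanish on and below these blocks, and
\[
\Iso(\Lambda)=\{Q(D(\Lambda)+V)Q^\tT:\ Q\in\mathrm O(n),\ V\in\mathcal V\}.
\]
In \cite{SW} the real entries come first. We allow any order and specify it where it matters.

From Section~\ref{sec:model} on, $Q$ is uniformly distributed on the set $\mathcal Q$ of matrices in $\SO(n)$ with first column $e$. This set is isometric to $\SO(n-1)$. We put $W=Q\mathcal VQ^\tT$.

Let $m$ be a power of two and $n$ large. Put $k_0=1$, and for $1\le a\le m$ let $k_a$ be the first index $\ge an/m$ at which a block of $D(\Lambda)$ ends. We call $I_a=\{k_{a-1}+1,\dots,k_a\}$ the \emph{intervals of level $m$}. Let $P_0=J$, let $P_a$ be the orthogonal projection onto the span of the columns of $Q$ with index in $I_a$, and set
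\[
\Pi_a=P_0+\dots+P_a,\qquad \U_mA=\sum_{a<b}P_aAP_b=\sum_{b=1}^m\Pi_{b-1}AP_b .
\]
Then $\U_m$ is the orthogonal projection onto a space $W_m$, and $W_m\subset W_{2m}\subset W$.

We use four standard facts.
\begin{itemize}
\item[(F1)] For $0<\varepsilon\le1$, any subset of a $d$-dimensional ball of radius $R$ contains an $\varepsilon R$-net of itself with at most $(3/\varepsilon)^d$ points.
\item[(F2)] If $U$ is uniform on $\SO(d)$ and $f$ is $L$-Lipschitz, then
\[
\mathbb P(|f(U)-\E f|>s)\le2\exp(-cds^2/L^2),\qquad \operatorname{Var}f\le \tfrac Cd\,\E\|\nabla f\|^2 ,
\]
see \cite[Chapter 5]{Me}.
\item[(F3)] Let $d\ge5$ and $\tr\Gamma=0$. Denote by $A_s$ and $A_a$ the traceless symmetric part and the skew-symmetric part of $A$. By Schur's lemma, $\E\,U\Gamma U^\tT=0$ and
\[
\E\langle A,U\Gamma U^\tT\rangle^2=\frac{2\|A_s\|^2\|\Gamma_s\|^2}{(d-1)(d+2)}+\frac{2\|A_a\|^2\|\Gamma_a\|^2}{d(d-1)} .
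\]
\item[(F4)] A random vector $x$ with relative entropy $\kappa$ with respect to $N(0,s^2I)$ can be coupled with $g\sim N(0,s^2I)$ so that $\E\|x-g\|^2\le2s^2\kappa$, see \cite{Ta}.
\end{itemize}

\section{Stochastic Matrices of Order at Least Four}\label{sec:counter}

A real $2\times2$ matrix with nonreal eigenvalues equals $TNT^{-1}$ with $T\in\mathrm{SL}(2)$ and $N$ of the form \eqref{normal}. We call the least possible $\|T\|_\op$ its \emph{distortion}. The blocks of $D(\Lambda)$ have distortion one.

\begin{thm}\label{thm:counter}
Let $n\ge4$ and $K\ge1$. Among the real monic polynomials of degree $n$ with root $1$ there is a nonempty open set of polynomials $p$ with the following properties.
\begin{itemize}
\item[i)] $p$ is the characteristic polynomial of a positive stochastic matrix and has $\lfloor n/2\rfloor-1$ pairs of nonreal roots.
\item[ii)] If $A\in\mathcal S(n)$ has characteristic polynomial $p$, then every $2\times2$ block of every real Schur form of $A$ has distortion greater than $K$.
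\end{itemize}
In particular, $\Iso(\Lambda)\cap\mathcal S(n)=\emptyset$ for every ordering $\Lambda$ of the roots of $p$.
\end{thm}

The proof recovers a digraph from extremal traces. This technique goes back to the trace inequalities of \cite{LL} and was recently used for a different structured problem in \cite{VG1}.

\begin{proof}
Let $\mathcal K$ be the set of stochastic matrices that are orthogonally similar to a block upper triangular matrix with some diagonal block $TNT^{-1}$, where $T\in\mathrm{SL}(2)$, $\|T\|_\op\le K$, and $N$ is of the form \eqref{normal}, with $\beta=0$ allowed. This set is compact and invariant under permutation similarity. For $d,l\in[0,1]$ let $A_{d,l}\in\mathcal S(n)$ have the entries
\[
a_{ii}=l,\ \ a_{i,i+1}=1-l\ \ (i\le n-2),\qquad a_{n-1,n}=1,\qquad a_{n,n-1}=d,\ \ a_{n,1}=1-d,
\]
and zeros elsewhere.

1. The matrix $A_{d,0}$ is the companion matrix of $p_d=x^n-dx^{n-2}-(1-d)$. The roots of $p_1$ are real. So if $A_{1,0}$ were in $\mathcal K$, the block $TNT^{-1}$ would be scalar. The product of the minimal polynomials of the diagonal blocks would then have degree less than $n$ and annihilate a companion matrix, which is impossible. Hence we can fix $d\in(0,1)$ so close to $1$ that $A_{d,0}\notin\mathcal K$ and, for odd $n$, $p_d(-1/2)>0$. By Descartes' rule, $p_d$ has exactly two real roots for even $n$ and three for odd $n$, all simple.

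2. We claim that for small $l>0$ no matrix in $\mathcal K$ has the spectrum of $A_{d,l}$. Otherwise there are such matrices $B_l$ with $B_l\to B\in\mathcal K$ along a sequence $l\to0$. Since $n\ge4$,
\[
\tr B_l=(n-2)l,\qquad \tr B_l^3=(n-2)l^3 .
\]
We may assume $(B_l)_{ii}/l\to x_i\ge0$. Then $\sum x_i=n-2$ and $\sum x_i^3\le n-2$. By H\"older's inequality at least $n-2$ of the $x_i$ are positive. For these indices, $(B_l)_{ii}(B_l^2)_{ii}\le\tr B_l^3$ gives $(B^2)_{ii}=0$.

Now $B$ has the spectrum of $A_{d,0}$, so $\tr B=0$ and $\tr B^2=2d$. Thus the digraph of $B$ has exactly one $2$-cycle, of weight $d$. For $k<n$ the walks on this cycle account for all of $\tr B^k=\tr A_{d,0}^k$, so there is no other cycle of length less than $n$. Since $\det B\ne0$, there is an $n$-cycle. Any further arc forms a shorter cycle together with arcs of the $n$-cycle. Hence there is exactly one further arc, and it reverses an arc of the $n$-cycle. As $B$ is stochastic, it is permutation similar to $A_{d,0}\notin\mathcal K$, a contradiction.

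3. Fix a small $l>0$. By compactness, all polynomials near the characteristic polynomial of $A_{d,l}$ satisfy ii), and by Step 1 they have $\lfloor n/2\rfloor-1$ nonreal pairs. The characteristic polynomial is a polynomial map from the real matrices with row sums one onto the monic polynomials with root $1$, as companion matrices show. It is therefore a submersion on a dense set. Choosing a positive matrix of this set near $A_{d,l}$ gives the required open set.
\end{proof}

Together with the case $n=3$ in \cite{SW}, this shows that the assumption of \cite{ZJB} holds exactly for $n\le3$.

\section{A Linear Model}\label{sec:model}

For $Q\in\mathcal Q$ every matrix $Q(D(\Lambda)+V)Q^\tT$ has row sums one and spectrum $\Lambda$. Hence StIEP is solved by any solution of the linear feasibility problem
\begin{equation}\label{LP}
\text{find } V\in\mathcal V\quad\text{such that}\quad Q\,(D(\Lambda)+V)\,Q^\tT\ge0. \tag{LP}
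\end{equation}
For a list whose entries $\lambda_2,\dots,\lambda_n$ have mean $\mu<1$, put
\[
\rho=\frac1{1-\mu}\Big(\sum_{k=2}^n|\lambda_k-\mu|^2\Big)^{1/2},\qquad
z_k=\frac{\lambda_k-\mu}{(1-\mu)\max\{1,\rho\}} .
\]
A sequence of lists of length $n\to\infty$ is \emph{without outliers}, respectively \emph{balanced}, if
\begin{equation}\label{regular}
\max_{k\ge2}|z_k|=o\Big(\frac1{\sqrt{\log n}}\Big),\qquad\text{respectively}\qquad \max_{k\ge2}\Big|\sum_{j=2}^kz_j\Big|=o(\sqrt n).
\end{equation}
Since $\sum|z_k|^2\le1$, a typical $z_k$ is $O(n^{-1/2})$, far below the first bound. The second condition only concerns the order. As $\sum z_k=0$, it is met by the \emph{greedy order}, in which the next entry or pair is chosen so that $\operatorname{Re}z_k$ and the current sum do not have the same strict sign.

\begin{thm}\label{thm:main}
Consider a balanced sequence of lists without outliers, with $\mu<1$ and $1+\lambda_2+\dots+\lambda_n\ge0$. Let $Q$ be uniformly distributed on $\mathcal Q$.
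\begin{itemize}
\item[i)] If $\limsup\rho<1$, then \eqref{LP} is feasible w.h.p. The resulting stochastic matrix can be chosen with constant diagonal.
\item[ii)] If $\liminf\rho>1$, then \eqref{LP} is infeasible w.h.p.
\end{itemize}
\end{thm}

We do not know whether the threshold stays at $1$ without \eqref{regular}. With a smaller constant, outliers can be admitted and one basis works for all lists.

\begin{thm}\label{thm:ball}
There is an absolute constant $c_0>0$ such that w.h.p.\ $Q$ has the following property: \eqref{LP} is feasible for every list with
\[
1+\lambda_2+\dots+\lambda_n\ge0,\qquad |\lambda_2|^2+\dots+|\lambda_n|^2\le c_0^2
\]
in which $\lambda_2,\dots,\lambda_n$ are ordered by nondecreasing $|\lambda_k-\mu|$. For every $n\ge2$ some $Q\in\mathcal Q$ has this property.
\end{thm}

\begin{remark}\upshape
The functional of \cite{ZJB} is $\widetilde F=\frac12\|S\circ S-Q(D(\Lambda)+V)Q^\tT\|^2$, where $S$ has rows of norm one. If \eqref{LP} is feasible for $Q$, then every local minimizer of $\widetilde F$ with respect to $(S,V)$ solves StIEP. Indeed, the segment from $(S\circ S,V)$ to a solution lifts to a continuous path of pairs $(S_t,V_t)$ by taking signed square roots, and along it $\widetilde F$ is multiplied by $(1-t)^2$.
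\end{remark}

For the proofs, let $B$ be a traceless block diagonal matrix with the block pattern of $D(\Lambda)$ and $B_{11}=0$, and write $h=QBQ^\tT$. We call $B$ \emph{completable} if there is $w\in W$ such that $J-I/n+h+w$ is nonnegative with zero diagonal. A \emph{certificate} is a matrix $Z$ with nonnegative off-diagonal entries, $Ze=e$ and $\tr Z=0$, such that $Q^\tT ZQ$ is block upper triangular. Thus $Z-I$ is a normalized Markov generator that preserves the flag given by $Q$.

\begin{lemma}\label{lem:farkas}
If $\tr(Zh)\ge-1$ for all certificates $Z$, then $B$ is completable.
\end{lemma}

\begin{proof}
Suppose $B$ is not completable. Farkas' lemma gives a matrix $L$ with nonnegative off-diagonal entries, $\tr(Lw)=0$ for all $w\in W$, and $\tr(L(J-I/n+h))<0$. The second condition says that $Q^\tT LQ$ is block upper triangular, so $e$ is an eigenvector of $L$. Since $J-I/n+h$ is traceless, we may add a multiple of $I$ to $L$ and assume $Le=0$. As $L\ne0$, its trace is then negative, and we scale it to $-n$. Now $Z=L+I$ is a certificate with $1+\tr(Zh)<0$.
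\end{proof}

\section{Approximate Solutions}\label{sec:approx}

A sequence of deterministic matrices $B$ as above is called \emph{regular} if
\[
\|B\|\le1,\qquad \|B\|_\op=o(1/\sqrt{\log n}),\qquad \max_k|B_{11}+\dots+B_{kk}|=o(\sqrt n).
\]
This section proves the following result.

\begin{proposition}\label{prop:approx}
Let $B$ be regular and $\eta>0$. Then w.h.p.\ there are $w\in W$ and a matrix $E$ with $\max_i\|E_{i\bullet}\|\le\eta/\sqrt n$ such that $J+h+w+E$ is nonnegative with zero diagonal.
\end{proposition}

Fix $\gamma\in(0,1]$. For any matrix $h$ with $\|h\|\le1$ define
\[
\Phi_m(h)=\min_{w\in W_m}\ \tfrac12\|(J+h+w)_-\|^2+\tfrac\gamma2\|w\|^2 .
\]
We have $0\le\Phi_{2m}\le\Phi_m\le\frac12$. Since $\sqrt{2\Phi_m}$ is $1$-Lipschitz, so is $\Phi_m$ on the unit ball. Let $w_*$ be the minimizer and $Y=(J+h+w_*)_-$. The optimality condition $\gamma w_*=\U_mY$ gives
\begin{equation}\label{value}
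2\Phi_m=-\langle Y,J+h\rangle,\qquad \|Y\|\le1,\qquad\|\U_mY\|^2\le\gamma .
\end{equation}
On $W_{2m}$ the objective has a $2$-Lipschitz gradient, which equals $-(\U_{2m}-\U_m)Y$ at $w_*$. One gradient step therefore shows
\begin{equation}\label{refine}
\|\U_{2m}Y\|^2\le\gamma+4(\Phi_m-\Phi_{2m}).
\end{equation}
Finally, $w_*$ is the fixed point of the iteration
\begin{equation}\label{iter}
w^{(0)}=0,\qquad w^{(k+1)}=\frac1{1+\gamma}\,\U_m\big(w^{(k)}+(J+h+w^{(k)})_-\big).
\end{equation}
The expression in the outer brackets equals $\max\{w^{(k)},-J-h\}$. Hence the iteration is a contraction and $\|w^{(k)}-w_*\|\le\gamma^{-1/2}(1+\gamma)^{-k}$.

The first lemma replaces $B$ by a matrix of bounded rank. It is proved in the appendix.

\begin{lemma}\label{lem:lindeberg}
Let $B$ be regular, $M$ a power of two and $\eta>0$. There is $r$ such that for all large $n$ there is a deterministic matrix $\tilde B$ with $\|\tilde B\|\le1$ and
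\[
|\E\Phi_M(QBQ^\tT)-\E\Phi_M(Q\tilde BQ^\tT)|\le\eta ,
\]
which is supported on $\bigcup_{a=1}^M H_a\times H_a$ for subsets $H_a$ of the intervals of level $M$ with $\sum_a|H_a|\le r$.
\end{lemma}

Let $\mathcal N_K$ be the set of nonnegative $n\times K$ matrices whose columns have norm at most one.

\begin{lemma}\label{lem:factor}
Given $r,m,\gamma,\eta$, there is $K$, independent of $n$, with the following property. If $h$ has rank at most $r$, then $\|Y-U_1U_2^\tT\|\le\eta$ for some $U_1,U_2\in\mathcal N_K$ that depend only on $h$ and $P_1,\dots,P_m$.
\end{lemma}

\begin{proof}
Let $A$ have rank $q$. Write $A_{ij}=\langle a_i,b_j\rangle$, where the $b_j\in\R^q$ are the rows of a matrix with orthonormal columns. Take an $\varepsilon$-net $\{\xi_\alpha\}$ of the unit sphere of $\R^q$ and replace $a_i$ by $\|a_i\|\xi_{\alpha(i)}$ with a nearest direction. This changes $A$ by at most $\varepsilon\|A\|$. The negative part of the new matrix is $\sum_\alpha u_\alpha v_\alpha^\tT$, where
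\[
u_\alpha=(\|a_i\|1_{\alpha(i)=\alpha})_i,\qquad v_\alpha=(\langle\xi_\alpha,b_j\rangle_-)_j,\qquad \|u_\alpha\|\le\|A\|,\quad\|v_\alpha\|\le1 .
\]
We split each term into $\lceil\|A\|\rceil$ equal parts. So if $A$ has bounded rank and norm, then $A_-$ is approximated to any given accuracy by a product $U_1U_2^\tT$ with bounded $K$.

The map $\U_m$ multiplies ranks by at most $m$, and all operations in \eqref{iter} are Lipschitz. By induction, each $w^{(k)}$ is approximated to any given accuracy by a matrix of bounded rank. The same follows for $w_*$, and the first step applied to an approximation of $J+h+w_*$ gives the claim.
\end{proof}

The next lemma is the source of the threshold $1$.

\begin{lemma}\label{lem:twist}
Let $h=Q\tilde BQ^\tT$ with $\tilde B$ as in Lemma~\ref{lem:lindeberg}, and let $2m\le M$. Then, with an absolute constant $C$,
\[
\E\Phi_m\le C\,(\gamma+\E\Phi_m-\E\Phi_{2m})^{1/4}+o(1).
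\]
\end{lemma}

\begin{proof}
In each interval of level $2m$ mark $r$ indices, including all those that carry nonzero entries of $\tilde B$. An interval of level $m$ consists of two consecutive intervals $I',I''$ of level $2m$. Split it into three sets, taken in this order: the marked indices of $I'$, all unmarked indices, and the marked indices of $I''$. Going through the intervals of level $m$ in order, we obtain projections $R_1,\dots,R_{3m}$ onto the spans of the corresponding columns of $Q$. Put $R_0=J$. For a marked set let $X_i\in\R^{n\times r}$ consist of these columns. Then $h=\sum_iX_iB_iX_i^\tT$ with $\sum_i\|B_i\|^2\le1$.

Fix $\eta\in(0,1]$ and let $\hat Y=U_1U_2^\tT$ be given by Lemma~\ref{lem:factor}, so that $\|\hat Y\|\le2$. Set
\[
y_0=e^\tT\hat Ye\ge0,\quad y_i=X_i^\tT\hat YX_i,\quad
\Delta^2=\sum_{i<j}\|R_i\hat YR_j\|^2+\sum_{i\text{ unmarked}}\|R_i\hat YR_i\|^2 ,
\]
where $R_0$ counts as neither marked nor unmarked.

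1. We show that
\begin{equation}\label{delta}
\E\Delta^2\le5\,\E\|\U_{2m}\hat Y\|^2+o(1).
\end{equation}
The terms of $\Delta^2$ that involve $R_0$, two different intervals of level $m$, or two marked sets also occur in $\|\U_{2m}\hat Y\|^2$. For the other terms, rotate the unmarked columns in an interval of level $m$ by an independent uniform rotation. This preserves the law of $Q$ and changes neither $\hat Y$ nor any $R_i$. On average, a fraction $\frac12+o(1)$ of each of the two marked--unmarked terms falls into the positions $I'\times I''$. By (F3), the same holds with a fraction at least $\frac14+o(1)$ for the traceless part of the unmarked diagonal block. The trace of this block is at most $K$ in modulus, so its scalar part has norm $o(1)$. These contributions occupy disjoint parts of $I'\times I''$, which proves \eqref{delta}.

2. Consider the set
\[
\mathcal M(Q)=\big\{\big((U^\tT R_iU)_{0\le i\le 3m},\,(X_i^\tT U)_{i\text{ marked}}\big):\ U\in\mathcal N_K\big\}.
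\]
It lies in a ball whose radius and dimension do not depend on $n$. It is a Lipschitz function of $Q$ for the Hausdorff distance, with a constant independent of $n$. A tuple $O=(O_i)$ of orthogonal $r\times r$ matrices acts on the ball by multiplying the components $X_i^\tT U$ by $O_i$ from the left. We have $O\mathcal M(Q)=\mathcal M(Q')$, where $Q'$ arises by replacing $X_i$ by $X_iO_i^\tT$ and, if the determinant requires it, changing the sign of one unmarked column. For fixed $O$, the matrices $Q$ and $Q'$ have the same law.

By (F2), the distances from a fixed point of the ball to $\mathcal M(Q)$ and to $\mathcal M(Q')$ concentrate around the same mean. Taking finite nets of points and of tuples, we conclude that
\[
\sup_O\ d_{\mathrm{Hausdorff}}\big(\mathcal M(Q),O\mathcal M(Q)\big)\to0\quad\text{in probability.}
\]

3. By the singular value decomposition there are tuples $O^{(1)},O^{(2)}$ with $O_i^{(1)}y_i(O^{(2)}_i)^\tT=-y_i^\tT$ for all marked $i$. Apply $O^{(\nu)}$ to the point of $\mathcal M(Q)$ given by $U_\nu$, $\nu=1,2$, and let $U_\nu'\in\mathcal N_K$ give a nearest point of $\mathcal M(Q)$. Put $Y'=U_1'U_2'^{\,\tT}\ge0$. Observe that
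\[
\|R_iU_1U_2^\tT R_j\|^2=\tr\big((U_1^\tT R_iU_1)(U_2^\tT R_jU_2)\big),
\]
and that the entries of $e^\tT U$ are the square roots of the diagonal entries of $U^\tT R_0U$. Hence, up to bounded errors that tend to zero in probability,
\[
\|R_iY'R_j\|=\|R_i\hat YR_j\|,\qquad e^\tT Y'e=y_0,\qquad X_i^\tT Y'X_i=-y_i^\tT .
\]
Both $\hat Y$ and $Y'$ are nonnegative. In the following sum, each term with $i\ne j$ contains a block above the diagonal, so
\[
0\le\tr(\hat YY')=\sum_{i,j}\tr(R_i\hat YR_j\,R_jY'R_i)\le y_0^2-\sum_{i\text{ marked}}\|y_i\|^2+2\|\hat Y\|\Delta+\Delta^2+o(1).
\]
Since $\Delta\le\|\hat Y\|\le2$, this gives $(\sum_{i\text{ marked}}\|y_i\|^2)^{1/2}\le y_0+\sqrt{6\Delta}+o(1)$. Now \eqref{value} and $\sum\|B_i\|^2\le1$ yield
\[
2\Phi_m\le2\eta-y_0-\sum_{i\text{ marked}}\langle y_i,B_i\rangle\le2\eta+\sqrt{6\Delta}+o(1).
\]
We take expectations and use \eqref{delta} and \eqref{refine}. As $\eta$ was arbitrary, the claim follows.
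\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
1. Let $M=2^\ell$ and take $\tilde B$ from Lemma~\ref{lem:lindeberg} with accuracy $1/\ell$. For each $n$, one of the $\ell$ differences $\E\Phi_m-\E\Phi_{2m}$ with $2m\le M$ that belong to $\tilde B$ is at most $1/\ell$. Lemma~\ref{lem:twist} and $\Phi_M\le\Phi_m$ give, for the original $h=QBQ^\tT$,
\[
\E\Phi_M(h)\le C(\gamma+1/\ell)^{1/4}+1/\ell+o(1).
\]
We can therefore fix $\gamma$, $M$ and $k$ such that the iterate \eqref{iter} at level $M$ satisfies $\E\|(J+h+w^{(k)})_-\|^2\le\eta^2/20$ for large $n$.

2. It remains to spread this error evenly over the rows. Put $\theta=\|B\|_\op+n^{-1/2}$. Call a map $A:\mathcal Q\to\R^{n\times n}$ \emph{tame} if $\|A\|=O(1)$, its Lipschitz constant is $O(\theta)$, and $A(\pi Q)=\pi A(Q)\pi^\tT$ for all even permutation matrices $\pi$. The maps $J$ and $h$ are tame, and so are sums and negative parts of tame maps.

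If $A$ is tame, symmetry gives $\E A=\alpha J+\beta(I-J)$ with $\alpha=O(1)$ and $\beta=O(n^{-1/2})$. Applying (F2) to $u^\tT Av$ for $u,v$ in a $\frac14$-net of the unit sphere, we find a constant $C$ with $\|A-\alpha J\|_\op\le C\theta$ w.h.p. Let $\hat A$ be the nearest point to $A-\alpha J$ in the convex set $\{\|\cdot\|_\op\le C\theta\}$. Then $\hat A$ is tame. Since $\|\hat A\|_\op\le C\theta$ everywhere and the $P_a$ are $2$-Lipschitz in $Q$, also $\U_M\hat A$ is tame. As $\U_MJ=0$, we have $\U_M\hat A=\U_MA$ w.h.p.

By induction, $w^{(k)}$ agrees w.h.p.\ with a tame map $w$ with values in $W_M$. Put $A=J+h+w$. For large $n$ we have $\E\|A_-\|^2\le\eta^2/16$. By symmetry each row norm of $A_-$ has mean at most $\eta/(4\sqrt n)$, and each $A_{ii}$ has mean $1/n$. By (F2), each of these $2n$ variables deviates from its mean by more than $\eta/(4\sqrt n)$ with probability at most $2\exp(-c\eta^2/\theta^2)=o(1/n)$. Let $E$ agree with $A_-$ off the diagonal and put $E_{ii}=-A_{ii}$. Then $w$ and $E$ have the required properties w.h.p.
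\end{proof}

\section{Exact Solutions}\label{sec:exact}

An error with small rows is harmless if the columns of all certificates are small on average.

\begin{proposition}\label{prop:cert}
There are absolute constants $m\ge2$ and $C_0$ such that w.h.p., simultaneously for all block patterns, every certificate $Z$ satisfies
\[
\sum_{j=1}^n\|Z_{\bullet j}\|\le C_0\sqrt n,\qquad \|(I-\Pi_{m/2})Z\|\le C_0 .
\]
\end{proposition}

The probabilistic core is the following lemma, whose proof is in the appendix.

\begin{lemma}\label{lem:incoherent}
There are a power of two $m\ge2$ and $\delta_0>0$ such that w.h.p.\ every traceless matrix $T$ with at most $\delta_0n^2$ nonzero entries satisfies $\|\sum_{a=1}^mP_aTP_a\|\le\frac12\|T\|$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Take $m$ and $\delta_0$ from Lemma~\ref{lem:incoherent} and put $\zeta=1/(100m^2)$. Call a vector \emph{sparse} if it has at most $\delta n$ nonzero entries. If the constant $\delta\le\min\{\delta_0,\zeta\}$ is small enough, then w.h.p.
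\begin{equation}\label{rip}
\big|\langle u,\Pi_av\rangle-\tfrac am\langle u,v\rangle\big|\le\zeta\|u\|\|v\|\qquad\text{for all sparse }u,v\text{ and }1\le a\le m .
\end{equation}
Indeed, for fixed sparse unit vectors the expression inside the modulus is $2$-Lipschitz in $Q$, and its mean is at most $\delta+O(1/n)$ in modulus. By (F1), $\frac14$-nets on all supports have $\exp(O(n\delta\log(1/\delta)))$ points in total, so (F2) gives \eqref{rip}. For given $n$ there are at most $2^m$ possible sequences $(k_a)$. We may thus assume \eqref{rip} and the conclusion of Lemma~\ref{lem:incoherent} for all of them. The rest is deterministic, with $n$ large.

1. Let $Z$ be a certificate. Its off-diagonal row sums are $r_i=1-Z_{ii}$. Let $\Omega$ consist of the diagonal and the positions with $Z_{ij}>2r_i/(\delta^2n)$. Each row contains at most $\delta^2n$ positions of $\Omega$. The part $N$ of $Z$ outside $\Omega$ satisfies
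\begin{equation}\label{N}
\|N\|^2\le\frac2{\delta^2n}\sum_ir_i^2=\frac2{\delta^2}\Big(1+\frac{\|\diag Z\|^2}n\Big).
\end{equation}
Call a column \emph{heavy} if it contains more than $\delta n$ positions of $\Omega$, and \emph{light} otherwise. There are at most $\delta n$ heavy columns. Let $\tau$ be the mean of $Z_{jj}$ over the light columns, and write
\[
Z-\tau I=N+T+H ,
\]
where $T$ is supported on the light columns and $H$ on the heavy ones. Then $T$ is traceless, and its rows and columns are sparse.

2. Let $\Pi=\Pi_a$ with $1\le a<m$, and $\Pi^\perp=I-\Pi$. Triangularity gives $\Pi^\perp(N+T+H)\Pi=0$. We take the inner product of this equation with $H'=\Pi^\perp H$. The rows of $H'$ are sparse, and their supports are disjoint from those of the rows of $T$. So \eqref{rip} yields
\[
\tfrac1{2m}\|H'\|^2\le\|H'\Pi\|^2=-\langle N\Pi,H'\rangle-\langle T\Pi,H'\rangle\le(\|N\|+\zeta\|T\|)\|H'\| .
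\]
Consequently,
\begin{equation}\label{H}
\|\Pi^\perp H\|\le2m(\|N\|+\zeta\|T\|),\qquad\|\Pi^\perp T\Pi\|\le3m(\|N\|+\zeta\|T\|).
\end{equation}
Applying \eqref{rip} to the columns and to the rows of $T$, we also get
\[
\|\Pi T\Pi^\perp\|^2-\|\Pi^\perp T\Pi\|^2=\|\Pi T\|^2-\|T\Pi\|^2\le2\zeta\|T\|^2 .
\]
Every block $P_bTP_{b'}$ with distinct $b,b'\ge1$ is part of some $\Pi T\Pi^\perp$ or $\Pi^\perp T\Pi$. Moreover $\|JT\|^2,\|TJ\|^2\le\delta\|T\|^2$ by sparsity. Lemma~\ref{lem:incoherent} now gives
\[
\tfrac34\|T\|^2\le2\delta\|T\|^2+18m^3(\|N\|+\zeta\|T\|)^2+2m\zeta\|T\|^2 .
\]
By the choice of $\zeta$, this implies $\|T\|\le C\|N\|$. From now on let $\Pi=\Pi_{m/2}$. By \eqref{H},
\begin{equation}\label{lower}
\|\Pi^\perp(Z-\tau I)\|\le C\|N\| .
\end{equation}

3. Let $x_j$ be the $j$th column of $Z-\tau I$, and $s_j\ge0$ the sum of its off-diagonal entries. Then $\sum s_j=n$. The off-diagonal entries of size at most $2s_j/(\delta n)$ form a vector of norm at most $Cs_j/\sqrt n$. The remainder $x'$ is sparse, so $\|x'\|\le2\|\Pi^\perp x'\|$ by \eqref{rip}. Hence $\|x_j\|\le2\|\Pi^\perp x_j\|+Cs_j/\sqrt n$. With \eqref{lower} we obtain
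\[
\|Z-\tau I\|\le C(\|N\|+\sqrt n),\qquad\sum_j\|x_j\|\le C\sqrt n\,(\|N\|+1).
\]
Since $\tr Z=0$, we have $\|\diag Z\|\le\|Z-\tau I\|$. So \eqref{N} becomes $\|N\|^2\le C(1+\|N\|^2/n)$, and $\|N\|\le C$ for large $n$. Finally, $n|\tau|=|\tr(Z-\tau I)|\le\sum_j\|x_j\|\le C\sqrt n$. The bounds for $Z-\tau I$ therefore carry over to $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that a regular $B$ with $\|B\|\le s$, for a constant $0<s<1$, is completable w.h.p. Apply Proposition~\ref{prop:approx} to $B/s$, with $\eta$ so small that $s(1+C_0\eta)\le1$. By Proposition~\ref{prop:cert}, w.h.p.\ every certificate satisfies
\[
0\le\tr\big(Z(J+h/s+w+E)\big)\le1+\frac{\tr(Zh)}s+\sum_j\|Z_{\bullet j}\|\|E_{j\bullet}\|\le1+\frac{\tr(Zh)}s+C_0\eta .
\]
So $\tr(Zh)\ge-1$, and Lemma~\ref{lem:farkas} applies.

Now define $B$ and $h=QBQ^\tT$ by
\begin{equation}\label{shift}
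QD(\Lambda)Q^\tT=\mu I+(1-\mu)(J+h)=\frac{\tr D(\Lambda)}n\,I+(1-\mu)(J-I/n+h).
\end{equation}
Then $\|B\|=\rho$, and $B/\max\{1,\rho\}$ is regular by \eqref{regular}.

i) In this case $B$ is completable w.h.p. By \eqref{shift} and $\tr D(\Lambda)\ge0$, the matrix $QD(\Lambda)Q^\tT+(1-\mu)w$ is nonnegative with constant diagonal.

ii) Choose $s<1$ with $s\liminf\rho>1$. The matrix $-sB^\tT/\rho$ is completable w.h.p. This gives a traceless matrix $A'=J-I/n-sh^\tT/\rho+w'\ge0$ with $w'\in W$. For any $A=Q(D(\Lambda)+V)Q^\tT$, only the diagonal blocks contribute to
\[
\tr(AA')=(1-\mu)(1-1/n-s\rho).
\]
This is negative for large $n$, so $A$ is not nonnegative. (The same use of the trace appears for a fixed eigenbasis in \cite[Theorem 4.7]{JP}.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $Q$ satisfy Proposition~\ref{prop:cert}, define $h$ by \eqref{shift}, and let $\Pi=\Pi_{m/2}$. By the ordering, $\|h\Pi\|_\op\le2\rho/\sqrt n$ for large $n$. This also bounds the rows of $h\Pi$. Hence every certificate satisfies
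\[
|\tr(Zh)|\le|\tr(Zh\Pi)|+|\tr((I-\Pi)Zh)|\le3C_0\rho .
\]
Since $\rho\le c_0/(1-c_0)$, Lemma~\ref{lem:farkas} applies if $c_0$ is small. This proves the first claim, and the second for $n\ge n_0$, say. Decrease $c_0$ so that $c_0\le1/n_0$. For $n<n_0$ the entries of $QD(\Lambda)Q^\tT-J$ are then at most $c_0\le1/n$ in modulus, and $V=0$ solves \eqref{LP}.
\end{proof}

\section{The Two Test Problems}\label{sec:tests}

\paragraph{Spectra of random stochastic matrices.}
The first experiment in \cite{SW} prescribes the spectrum of a row-normalized random matrix.

\begin{corollary}\label{cor:random}
Let $A$ arise by normalizing the rows of an $n\times n$ matrix of independent copies of a fixed nonnegative random variable with bounded density, mean $1$, variance $\sigma^2$ and finite fourth moment. List the eigenvalues of $A$ with $1$ first, then the other real ones, and then the pairs in greedy order. Let $Q$ be independent of $A$. Then \eqref{LP} is feasible w.h.p.\ if $\sigma^2<2$, and infeasible w.h.p.\ if $\sigma^2>2$.
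\end{corollary}

\begin{proof}
Take the matrices as corners of one infinite array. By \cite[Theorems 1.2 and 1.3]{BCC}, almost surely $\limsup\sqrt n\max_{k\ge2}|\lambda_k|\le2\sigma$, and the empirical distribution of the numbers $\sqrt n\lambda_k$ converges to the uniform law on the disc of radius $\sigma$. Hence $\mu=o(n^{-1/2})$, $\rho^2\to\sigma^2/2$, and there are no outliers. Only $o(n)$ eigenvalues are real, so their partial sums are $o(\sqrt n)$, and the greedy order preserves this bound. Now apply Theorem~\ref{thm:main} conditionally on the array.
\end{proof}

The uniformly distributed entries used in \cite{SW} have $\sigma^2=1/3$. Exponential entries have $\sigma^2=1$ and make $A$ uniformly distributed on the polytope $\mathcal S(n)$. So the assumption of \cite{ZJB}, with the real eigenvalues first as in \cite{SW}, holds on a subset of $\mathcal S(n)$ of relative volume $1-o(1)$. By Theorem~\ref{thm:counter}, the exceptional set has nonempty interior for every $n\ge4$.

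\paragraph{Spectra in a disc.}
The second experiment in \cite{SW} takes $\lambda_2,\dots,\lambda_n$ from the disc of radius $1/(2n)$ in order to guarantee solvability. Once the necessary trace condition is imposed, a much larger disc is available.

\begin{corollary}
Let $s<1$ and let $n$ be sufficiently large. Then every list with nonnegative sum and $\max_{k\ge2}|\lambda_k|\le s/\sqrt n$, in greedy order, satisfies $\Iso(\Lambda)\cap\mathcal S(n)\ne\emptyset$. For $s>1$ and large $n$, some such list is not the spectrum of any nonnegative matrix.
\end{corollary}

\begin{proof}
Any sequence of such lists satisfies \eqref{regular} and $\rho\le s+o(1)$. By Theorem~\ref{thm:main}, it cannot consist of counterexamples if $s<1$. For $s>1$ take $\lfloor(n-1)/2\rfloor$ pairs $\pm is/\sqrt n$, and a zero if $n$ is even. The sum of the squares of the list tends to $1-s^2<0$.
\end{proof}

\section*{Appendix}

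\begin{proof}[Proof of Lemma~\ref{lem:lindeberg}]
1. \emph{A moment bound.} If $\Gamma\in\R^{d\times d}$ is traceless and $U$ is uniform on $\SO(d)$, then
\begin{equation}\label{fourth}
\E\langle A,U\Gamma U^\tT\rangle^4\le C\|A\|^4\|\Gamma\|^4/d^4 .
\end{equation}
To see this, let $\|A\|=\|\Gamma\|=1$ and $f=\langle A,U\Gamma U^\tT\rangle$. We have $\|\nabla f\|\le\|AU\Gamma^\tT\|+\|A^\tT U\Gamma\|$. Both terms are $1$-Lipschitz with second moment $1/d$, so $\E\|\nabla f\|^4\le C/d^2$ by (F2). Also $\E f^2\le C/d^2$ by (F3). The variance bound in (F2), applied to $f^2$, gives $\E f^4\le C/d^4+Cd^{-2}(\E f^4)^{1/2}$. This implies \eqref{fourth}.

2. \emph{A Taylor expansion.} For $\beta>0$ let $\psi(x)$ be the mean of $\frac12(\cdot)_-^2$ over $[x-\beta/n,x+\beta/n]$. Then $0\le\psi''\le1$, and $\psi''$ is $(n/\beta)$-Lipschitz. Define $\Psi$ like $\Phi_M$, with $\psi$ in place of $\frac12(\cdot)_-^2$ in each entry. Then $|\Psi-\Phi_M|\le\beta^2$. Fix a matrix $h_0$ with minimizer $w_0$, and for $u\in W_M$ put
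\[
F(v,u)=\sum_{i,j}\psi\big((J+h_0+w_0+v+u)_{ij}\big)+\tfrac\gamma2\|w_0+u\|^2 .
\]
Let $F_2$ be the second order Taylor polynomial of $F$ at $(0,0)$. Since $\nabla_uF(0,0)=0$, the minimizer $u(v)$ of $F_2(v,\cdot)$ is linear in $v$, and $\gamma\|u(v)\|^2\le\|v\|^2$. Write $\mathcal Lv=v+u(v)$. At $(v,u(v))$ we have
\[
|F-F_2|\le\frac n\beta\sum_{i,j}|(\mathcal Lv)_{ij}|^3,\qquad\|\nabla_uF\|^2\le\frac{n^2}{\beta^2}\sum_{i,j}|(\mathcal Lv)_{ij}|^4 .
\]
By strong convexity, $F(v,u(v))-\min_uF(v,u)\le\|\nabla_uF\|^2/(2\gamma)$. Thus the quadratic polynomial $p(v)=F_2(v,u(v))$ satisfies
\begin{equation}\label{taylor}
|\Psi(h_0+v)-p(v)|\le C_{\beta,\gamma}\sum_{i,j}\big(n|(\mathcal Lv)_{ij}|^3+n^2|(\mathcal Lv)_{ij}|^4\big).
\end{equation}

3. \emph{Splitting $B$.} Let $K$ be a positive integer and $L$ a multiple of $K$. In each interval $I_a$ of level $M$, assign the diagonal blocks of $B$ independently and uniformly to $L$ groups. Let $B_a$ be the part of $B$ on $I_a$. By regularity and Chebyshev's inequality, there is an assignment in which every group has $(1+o(1))n/(ML)$ indices, and the corresponding piece of $B$ has trace $o(\sqrt n)$ and squared norm $\|B_a\|^2/L+o(1)$. Fix it. Make each piece traceless by subtracting a multiple of the identity on its group. Then delete $L/K$ of the pieces in each interval. These steps do not increase $\|B\|$, and they change $B$, hence $\Phi_M$, by at most $K^{-1/2}+o(1)$.

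4. \emph{Replacement.} One at a time, replace each remaining piece $\Gamma$ by
\[
\tilde\Gamma=\frac1{\sqrt2}\begin{pmatrix}\|\Gamma_s\|&\|\Gamma_a\|\\-\|\Gamma_a\|&-\|\Gamma_s\|\end{pmatrix},
\]
placed on two indices of its group, with $\Gamma_s,\Gamma_a$ as in (F3). The group of $\Gamma$ and the deleted groups of the same interval contain $d\ge n/(2MK)$ indices. Multiply $Q$ from the right by an independent uniform rotation $U$ of these coordinates. This preserves the law of $Q$, the space $W_M$, and the contribution $h_0$ of all other pieces.

Given $Q$, we must compare $\E\Psi(h_0+v)$ for $v=QU\Gamma U^\tT Q^\tT$ and for $v=QU\tilde\Gamma U^\tT Q^\tT$. By (F3), $\E p(v)$ is the same in both cases. Each entry of $\mathcal Lv$ is a linear functional of $v$ of norm at most $1+\gamma^{-1/2}$. By \eqref{fourth} and \eqref{taylor}, the two expectations differ by at most $C\|\Gamma\|^3$, where $C$ depends on $\beta,\gamma,M,K$ but not on $L$. The sum over all pieces is at most $C\max\|\Gamma\|\le CL^{-1/2}+o(1)$.

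The final matrix $\tilde B$ has the required form with $r=2ML$. The total change of $\E\Phi_M$ is at most $2\beta^2+K^{-1/2}+CL^{-1/2}+o(1)$. It remains to choose first $\beta$ and $K$, and then $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incoherent}]
We choose a small $\varepsilon>0$, and then $m$ large and $\delta_0\le\varepsilon^4$ small in terms of $\varepsilon$. All constants $c,C$ below are absolute. Let $\mathcal T$ be the set of traceless matrices of norm one with at most $\delta_0n^2$ nonzero entries, and put
\[
|A|_*=\max_{T\in\mathcal T}\langle T,A\rangle\le\|A\| .
\]
It suffices to show that w.h.p.\ $|Q\Gamma Q^\tT|_*\le C\varepsilon$ for all $\Gamma$ with $\|\Gamma\|\le1$ that are supported on $\bigcup_{a}I_a\times I_a$. We may assume that $\Gamma$ is symmetric or skew-symmetric.

Put $r=2\lfloor\varepsilon^4n\rfloor$. Bring each diagonal block of $\Gamma$ to normal form and collect the $r$ largest singular values. This gives
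\[
\Gamma=O\Theta O^\tT+\Gamma',\qquad\|\Gamma'\|\le1,\qquad\|\Gamma'\|_\op\le r^{-1/2}.
\]
Here $\Gamma'$ is block diagonal, and $O\in\R^{n\times r}$ has orthonormal columns, each supported in one interval. The matrix $\Theta$ is diagonal or a direct sum of skew-symmetric $2\times2$ blocks, and
\[
\Theta\Theta^\tT=\Theta^\tT\Theta=\diag(\sigma_1^2,\dots,\sigma_r^2),\qquad\sigma_1\ge\dots\ge\sigma_r\ge0,\qquad\sum_l\sigma_l^2\le1 .
\]

1. \emph{The part $\Gamma'$.} For fixed $T$ and $\Gamma'$, the function $\langle T,Q\Gamma'Q^\tT\rangle$ is $2r^{-1/2}$-Lipschitz. Its mean is $-\langle T,J\rangle\tr\Gamma'/(n-1)=O(n^{-1/2})$. By (F2) it exceeds $\varepsilon$ with probability at most $2\exp(-c\varepsilon^6n^2)$. By (F1), the matrices $\Gamma'$ have an $\varepsilon$-net of size $(3/\varepsilon)^{2n^2/m}$, and $\mathcal T$ has one of size $\exp(Cn^2\delta_0\log(1/(\delta_0\varepsilon)))$. For large $m$ and small $\delta_0$, a union bound gives $|Q\Gamma'Q^\tT|_*\le3\varepsilon$ for all $\Gamma'$ w.h.p.

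2. \emph{Reduction to a fixed $\Theta$.} Put $f_\Theta(Q)=\max_O|QO\Theta O^\tT Q^\tT|_*$. This function is $2$-Lipschitz in $Q$, so it exceeds its mean by $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2n)$. It is $1$-Lipschitz in $\Theta$, and the matrices $\Theta$ have an $\varepsilon$-net of size $2(3/\varepsilon)^r$. For small $\varepsilon$ it therefore suffices to prove $\E f_\Theta\le C\varepsilon$ for each $\Theta$.

3. \emph{An entropy bound.} Let $O=O(Q)$ be a measurable maximizer and $X=QO$. Let $G$ be independent of $Q$, with $r$ independent columns of law $N(0,(I-J)/n)$, and put $X'=X+\varepsilon G$. A subscript $k$ selects the first $k$ columns. We claim that for every $k\le r$ the relative entropy of $X'_k$ with respect to the law of $\sqrt{1+\varepsilon^2}\,G_k$ is at most $6\varepsilon^2kn$.

Let $\mathcal O$ be an $\varepsilon^2\sqrt k$-net in the set of all possible $O_k$. By (F1) we can achieve
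\[
\log|\mathcal O|\le k\log m+\frac{2kn}m\log\frac3{\varepsilon^2}\le\varepsilon^2kn
\]
for large $m$ and $n$. Let $\hat O\in\mathcal O$ be nearest to $O_k$, and let $O'$ be uniform on $\mathcal O$ and independent of everything else. Let $R=(G_0^\tT G_0)^{1/2}$ for an independent copy $G_0$ of $G_k$. Then
\[
\E\|I-R\|^2\le\E\|I-R^2\|^2\le 2k^2/n\le4\varepsilon^4k .
\]
By the chain rule, the relative entropy of $(Q,R,\hat O,X_k')$ with respect to $(Q,R,O',QO'R+\varepsilon G_k)$ equals
\[
\log|\mathcal O|+\frac n{2\varepsilon^2}\,\E\|O_k-\hat OR\|^2\le6\varepsilon^2kn .
\]
The matrix $QO'$ is a uniform orthonormal $k$-frame in $e^\perp$, independent of $R$. So $QO'R$ has the law of $G_0$, by the polar decomposition. Passing to the last components does not increase relative entropy, and the claim follows.

4. \emph{Coupling with a Gaussian matrix.} Let $\kappa_l$ be the expected conditional relative entropy of the $l$th column of $X'$ given the earlier ones. By Step 3, $\kappa_1+\dots+\kappa_k\le6\varepsilon^2kn$ for all $k$. We apply (F4) to these conditional laws, one column after the other, as in \cite{Ta}. This couples $X'$ with a copy $\tilde G$ of $\sqrt{1+\varepsilon^2}\,G$ such that $\E\|X'_{\bullet l}-\tilde G_{\bullet l}\|^2\le4\kappa_l/n$. Since the $\sigma_l$ are nonincreasing, summation by parts gives
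\[
\sum_l\sigma_l^2\,\E\|X_{\bullet l}-\tilde G_{\bullet l}\|^2\le C\varepsilon^2 .
\]
Adding independent multiples of $e$ to the columns of $\tilde G$, we may assume that its entries are independent with law $N(0,(1+\varepsilon^2)/n)$, and the bound persists for large $n$. As $\|X\|_\op=1$ and $\E\|\tilde G\|_\op^2\le C$, we get $\E\|X\Theta X^\tT-\tilde G\Theta\tilde G^\tT\|\le C\varepsilon$.

The diagonal of $\tilde G\Theta\tilde G^\tT$ has expected squared norm at most $Cr/n\le C\varepsilon^4$. Each off-diagonal entry has fourth moment at most $C/n^4$, so by H\"older's inequality the off-diagonal part has expected seminorm $|\cdot|_*$ at most $C\delta_0^{1/4}\le C\varepsilon$. Altogether, $\E f_\Theta=\E|X\Theta X^\tT|_*\le C\varepsilon$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCC} C.~Bordenave, P.~Caputo, and D.~Chafa\"i. Circular law theorem for random Markov matrices. \emph{Probab. Theory Related Fields}, 152:751--779, 2012.
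\bibitem{BH} M.~Boyle and D.~Handelman. The spectra of nonnegative matrices via symbolic dynamics. \emph{Ann. of Math.}, 133:249--316, 1991.
\bibitem{CSC} U.~Candogan, Y.~S. Soh, and V.~Chandrasekaran. A note on convex relaxations for the inverse eigenvalue problem. arXiv:1911.02225, 2019.
\bibitem{CG} M.~Chu and Q.~Guo. A numerical method for the inverse stochastic spectrum problem. \emph{SIAM J. Matrix Anal. Appl.}, 19:1027--1039, 1998.
\bibitem{Guo} W.~Guo. Eigenvalues of nonnegative matrices. \emph{Linear Algebra Appl.}, 266:261--270, 1997.
\bibitem{JMPP} C.~R. Johnson, C.~Mariju\'an, P.~Paparella, and M.~Pisonero. The NIEP. In \emph{Operator Theory, Operator Algebras, and Matrix Theory}, pages 199--220. Springer, 2018.
\bibitem{JP} C.~R. Johnson and P.~Paparella. Perron similarities and the nonnegative inverse eigenvalue problem. arXiv:2409.07682, 2024.
\bibitem{Ka} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.
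\bibitem{La} T.~J. Laffey. A constructive version of the Boyle--Handelman theorem on the spectra of nonnegative matrices. \emph{Linear Algebra Appl.}, 436:1701--1709, 2012.
\bibitem{LS} T.~J. Laffey and H.~\v Smigoc. Nonnegative realization of spectra having negative real parts. \emph{Linear Algebra Appl.}, 416:148--159, 2006.
\bibitem{LL} R.~Loewy and D.~London. A note on an inverse problem for nonnegative matrices. \emph{Linear Multilinear Algebra}, 6:83--90, 1978.
\bibitem{Me} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{Or} R.~Orsi. Numerical methods for solving inverse eigenvalue problems for nonnegative matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28:190--212, 2006.
\bibitem{SW} G.~Steidl and M.~Winkler. A new constrained optimization model for solving the nonsymmetric stochastic inverse eigenvalue problem. arXiv:2004.07330, 2020.
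\bibitem{Ta} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.
\bibitem{VG1} B.~Verbeken and V.~Ginis. Spectra of stochastic matrices with a Toeplitz interior. arXiv:2610.42072, 2026.
\bibitem{VG2} B.~Verbeken and V.~Ginis. The nonnegative inverse eigenvalue problem in orders four and five: A constructive criterion and regions for eigenvalues ordered by modulus. arXiv:2612.06145, 2026.
\bibitem{ZJB} Z.~Zhao, X.-Q. Jin, and Z.-J. Bai. A geometric nonlinear conjugate gradient method for stochastic inverse eigenvalue problems. \emph{SIAM J. Numer. Anal.}, 54:2015--2035, 2016.
\end{thebibliography}
\end{document}
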